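\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage{natbib}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Lah}{\mathsf{L}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title[]{Probability Proportional to Size Designs under Which the Composite Likelihood Is the True Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The composite likelihood behind the conditional empirical likelihood of Chaudhuri and Handcock uses only first-order inclusion probabilities, which many designs share. We ask whether the design can be chosen to make this likelihood the true one. For fixed-size sampling without replacement with probabilities proportional to size, we construct a design under which the total variation error is exponentially small in the population size, even at a fixed positive sampling fraction. The design needs no knowledge of the superpopulation, and its error is minimax optimal up to a constant factor. It works at every sampling fraction below the one at which a take-all stratum appears. Above that fraction no design makes the error vanish. If the sizes have a known distribution on $[a,b]$ and the sampling fraction is at most a constant below $a/b$, then in large populations some design makes the sample exactly independent. Without this knowledge exact independence is impossible.
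\end{abstract}

\maketitle

\section{Introduction}
An informative design changes the distribution of each sampled observation, and it usually makes the observations dependent. The sample likelihood of \citet{pkr} accounts for the first effect and ignores the second: it multiplies the marginal densities of the observations given their selection. \citet{ch} build their conditional empirical likelihood on this product, which they treat as a composite likelihood. They illustrate it with three procedures for sampling with probability proportional to size (PPS). All three give the same composite likelihood, but the joint distribution of the sample is not determined by the inclusion probabilities they share.

The usual justification for the product is due to \citet{pkr}. For several designs they show that the joint sample density converges pointwise to the product of its marginals when the population size $N$ grows and the sample size $n$ stays fixed. Later work lets $n$ grow and studies particular statistics. \citet{bbc12,bbc18} treat the empirical distribution function and the maximum sample likelihood estimator, and \citet{boistard} treat weighted empirical processes. In general the limiting variances depend on the design beyond its first-order inclusion probabilities. \citet{berger} adjust the empirical likelihood itself for large sampling fractions. Recently, \citet{chiba} showed that, when the design variables are observed for the whole population, many dependent designs have the efficiency bounds of Poisson sampling. None of these results says that a growing sample is close in distribution to an independent one.

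Independence is easily obtained by giving up some other requirement. Poisson sampling gives up the fixed sample size. The method of \citet{rhc}, which draws one unit from each of $n$ equal random groups, gives up the prescribed inclusion probabilities. In particle filtering, \citet{lamberti} obtain independent PPS draws by generating a separate set of $N$ candidates for each draw. \citet{block} and \citet{jiang} select from independent draws so as to match a target distribution fixed in advance, with no constraint on the inclusion probabilities given the draws.

In this article we keep all the requirements. The sample has exactly $n$ distinct units, and its inclusion probabilities are exactly the PPS ones in every realised population. Among such designs, how close can the composite likelihood be brought to the true likelihood? We have not found this question in the literature. The answer is that the error can be made exponentially small, and in some cases zero, with $n$ proportional to $N$. Our design combines the rejection method of \citet{lahiri} with the idea of disjoint groups from \citet{rhc} and \citet{lamberti}. Lahiri's method makes an exact PPS draw after inspecting only a few units. One real population therefore has enough units to imitate $n$ independent ones.

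We first specify the model and the design. We then find the minimax error up to a constant factor, the critical sampling fraction, and conditions for zero error. We end with a consequence for the conditional empirical likelihood and a numerical illustration. Proofs are in the Appendix.

\section{Model and Design Specification}
\subsection{Basic assumptions and notation}
The population $\mc P=\{1,\ldots,N\}$ carries independent and identically distributed (i.i.d.) vectors $V_1,\ldots,V_N$ with distribution $F$. The size $c_i>0$ of unit $i$ is a known function of $V_i$. We write $c_{\mc P}=(c_1,\ldots,c_N)$ and $T=\sum_ic_i$. For $2\le n<N$, the PPS inclusion probabilities are, as usual \citep{tille},
\begin{equation}\label{eq:pi}
\pi_i=\min(1,\lambda c_i),\qquad\text{where $\lambda$ solves }\sum_{i=1}^N\pi_i=n.
\end{equation}
We always have $\lambda\ge n/T$, and $\pi_i=nc_i/T$ whenever none of these ratios exceeds one.

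\begin{assumption}[PPS design]\label{ass:pps}
The sample $\mc S$ consists of $n$ distinct units. Given $V_1,\ldots,V_N$, it is drawn from a distribution $p(\cdot\mid c_{\mc P})$ whose inclusion probabilities equal \eqref{eq:pi} for every $c_{\mc P}$.
\end{assumption}
Below, $\inf_p$ is taken over all designs satisfying Assumption \ref{ass:pps}.

\subsection{The error of the composite likelihood}
List the sampled vectors in uniformly random order and let $P_{p,F}$ be their joint distribution. If the design treats the labels symmetrically, this is the distribution of $V_S$ given $\mc S=S$, that is, the true conditional likelihood. Any design can be symmetrised by a random relabelling without changing $P_{p,F}$.

In the terminology of \citet{ch}, $\nu(v)=E[\pi_1\mid V_1=v]$ is the conditional visibility and $\Upsilon=E[\pi_1]=n/N$ is the visibility factor. Each marginal of $P_{p,F}$ is
\[
dG=\nu\,dF/\Upsilon,
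\]
whatever the design. Their composite likelihood is the density of the product measure $G^n$. We measure its error by
\[
\Delta(p,F)=\|P_{p,F}-G^n\|,\qquad\text{where }\|P-Q\|=\sup_A|P(A)-Q(A)|.
\]
For any test or confidence set computed from the sampled vectors, treating them as independent misstates the level, power or coverage by at most $\Delta(p,F)$.

\section{A design with nearly independent observations}
\subsection{Lahiri's method with blank tickets}
Fix $b\ge\max_ic_i$. The scheme $\Lah(b)$ makes draws $k=1,\ldots,n$ in turn. Each draw has its own set of $N$ tickets, initially blank, and repeats the following trial.
\begin{enumerate}
\item Pick one of the $N$ tickets uniformly, with replacement.
\item If it is blank, write on it a unit chosen uniformly from those not yet written on any ticket, in this draw or an earlier one. If no such unit is left, the whole scheme halts.
\item Let $i$ be the unit on the ticket and generate $U$ uniform on $(0,b)$. If $U\le c_i$, set $J_k=i$ and end the draw. Otherwise make another trial.
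\end{enumerate}
Let $K_b\le n$ be the number of completed draws. The selected units are distinct. Note that every draw has $N$ tickets, however few units remain. For $k\le n$ put
\[
\sigma_b(j_1,\ldots,j_k)=Pr[K_b\ge k,\ J_1=j_1,\ldots,J_k=j_k\mid c_{\mc P}].
\]

\begin{lemma}\label{lem:fixed}
For every $c_{\mc P}$ the following hold.
\begin{enumerate}
\item $\sigma_b(j_1,\ldots,j_k)$ is symmetric in its arguments, and $\sigma_b(i)=c_i/T$.
\item If $\max_ic_i\le b_0\le b$, then $\sigma_b(j_1,\ldots,j_k)\le\sigma_{b_0}(j_1,\ldots,j_k)$.
\end{enumerate}
\end{lemma}

The first statement shows that, apart from halting, the late draws are PPS draws from the whole population, although they are made from a depleted one. The second will let us take $b$ from the data. Under the superpopulation, the draws are independent until the units run out. Let
\[
G_0(A)=E\Big[\sum_{i=1}^N\frac{c_i}{T}\,1\{V_i\in A\}\Big]
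\]
be the distribution of a single PPS draw.

\begin{lemma}\label{lem:super}
Suppose $c_1\le b$ almost surely for a constant $b$, and let $\mu=E[c_1]$. The scheme $\Lah(b)$ can be coupled with i.i.d.\ $W_1,\ldots,W_n\sim G_0$ and with $B\sim\Bin(N,\mu/b)$ so that $K_b\ge\min(n,B)$ and $V_{J_k}=W_k$ for all $k\le K_b$.
\end{lemma}

\subsection{Completing the sample}\label{sec:complete}
Run $\Lah(\max_ic_i)$. Let $S_0$ be the set of selected units, $K=|S_0|$ and $s_i=Pr[i\in S_0\mid c_{\mc P}]$. By Lemma \ref{lem:fixed},
\[
s_i=\sum_{k=1}^nPr[K\ge k,\ J_1=i\mid c_{\mc P}]\le nc_i/T.
\]
Since also $s_i\le1$, we have $s_i\le\pi_i$.

Now add each $i\notin S_0$ independently with probability $(\pi_i-s_i)/(1-s_i)$. The resulting set $S_1$ has inclusion probabilities $\pi_i$. If $|S_1|=n$, take $\mc S=S_1$. Otherwise discard $S_1$ and draw a systematic sample \citep{madow} with inclusion probabilities
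\[
Pr\big[i\in S_1\ \big|\ |S_1|\ne n,\ c_{\mc P}\big],\qquad i\in\mc P.
\]
This is possible because these numbers lie in $[0,1]$ and, as $E[|S_1|\mid c_{\mc P}]=n$, sum to $n$.

We call this design $p^\star$. It satisfies Assumption \ref{ass:pps}, has no tuning constants and does not depend on $F$. The expected number of added units is
\begin{equation}\label{eq:added}
\sum_i(\pi_i-s_i)=E[n-K\mid c_{\mc P}].
\end{equation}
We do not give an efficient algorithm for the completion step. In practice one may instead fill up $S_0$ at random when the scheme halts. Each inclusion probability then differs from $\pi_i$ by at most \eqref{eq:added}.

\section{A characterisation of the smallest possible error}
\subsection{The minimax error}
Let $\rho(F)=E[c_1]/\operatorname{ess\,sup}c_1$, with $\rho(F)=0$ if the sizes are unbounded. For $0<\rho\le1$ define
\[
\mc F_\rho=\{F:\rho(F)\ge\rho\},\qquad \eps_k=\eps_k(\rho)=E\big[(k-B)_+\big],\quad B\sim\Bin(N,\rho).
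\]

\begin{theorem}\label{thm:main}
For all $2\le n<N$ and $0<\rho\le1$,
\begin{equation}\label{eq:main}
\eps_{n-1}-\eps_n^2\ \le\ \sup_{F\in\mc F_\rho}\inf_p\Delta(p,F)\ \le\ \sup_{F\in\mc F_\rho}\Delta(p^\star,F)\ \le\ 3\eps_n.
\end{equation}
If $n/N\to f$ with $0<f<\rho<1$, both ends of \eqref{eq:main} have exact order
\[
N^{-1/2}\exp\{-N\,D(n/N,\rho)\},\qquad D(x,\rho)=x\log\frac x\rho+(1-x)\log\frac{1-x}{1-\rho}.
\]
\end{theorem}

Thus $p^\star$ is minimax up to a factor depending only on $f$ and $\rho$, even against designs chosen with knowledge of $F$. Unbounded sizes are handled by truncation in the analysis, with no change to the design.

\begin{corollary}\label{cor:trunc}
For every $F$ and $b>0$, with $\rho_b=E[\min(c_1,b)]/b$,
\[
\Delta(p^\star,F)\le3\eps_n(\rho_b)+(n+1)N\,Pr[c_1>b].
\]
\end{corollary}

For example, let the sizes be lognormal and $n\le N^{1-\delta}$ with $0<\delta<1$. Taking $b=N^{\delta/2}$ shows that the error falls faster than every power of $N$.

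\subsection{The critical sampling fraction}
Theorem \ref{thm:main} covers sampling fractions below $\rho(F)$. Above $\rho(F)$, a positive proportion of the units is selected with certainty. Their number is more variable than an i.i.d.\ sample of size $n$ allows.

\begin{theorem}\label{thm:crit}
Fix $F$ and let $n/N\to f$ with $\rho(F)<f<1$. Let $t$ solve $E[\min(1,c_1/t)]=f$ and put $\kappa=Pr[c_1>t]$. Then $0<\kappa<f$ and
\[
\liminf_{N\to\infty}\ \inf_p\Delta(p,F)\ \ge\ \big\|\mc N(0,1-\kappa)-\mc N(0,1-\kappa/f)\big\|>0,
\]
where $\mc N(0,v)$ is the centred normal distribution with variance $v$.
\end{theorem}

So for each $f\in(0,1)$ other than $\rho(F)$, either $p^\star$ has exponentially small error or no design has vanishing error. We do not treat the case $f=\rho(F)$.

\subsection{Exact independence}
The lower bound in Theorem \ref{thm:main} uses sizes close to zero. When these are excluded, the error can be removed altogether.

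\begin{theorem}\label{thm:exact}
Let $0<a<b$ and $0<f<a/b$. There is an $N_0$, depending only on $f$ and $a/b$, with the following property. For $N\ge N_0$, $2\le n\le fN$ and any distribution $F_c$ on $[a,b]$, there is a PPS design $p$ such that
\[
P_{p,F}=G^n
\]
for every $F$ under which the sizes have distribution $F_c$.
\end{theorem}

Under this design the composite likelihood equals the conditional likelihood in finite samples. The distribution of the responses and covariates given the size is unrestricted and may be unknown. The constant $a/b$ is best possible. Indeed, if $a/b<f<1$, some distribution on $[a,b]$ has $\rho(F)<f$, and Theorem \ref{thm:crit} applies. The dependence of the design on $F_c$ is also unavoidable.

\begin{theorem}\label{thm:imp}
Let $0<a<b$ and $2\le n\le Na/b$. For every PPS design $p$ there is an $F$ with sizes in $\{a,b\}$ such that
\[
\Delta(p,F)\ge\Big(\frac{1-a/b}{4e}\Big)^{2N}.
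\]
\end{theorem}

Hence, for sizes in $[a,b]$ and $n\le fN$ with $f<a/b$, the best worst-case error in large populations is zero if $F_c$ is known and $e^{-\Theta(N)}$ if it is not.

\section{Asymptotic properties of the conditional empirical likelihood}
Suppose $E[\psi_{\theta_0}(V_1)]=0$ for an $r$-dimensional estimating function $\psi_\theta$. In their PPS example, \citet{ch} take the visibilities proportional to the sizes. Their profile log-likelihood is then
\[
L_{CE}(\theta)=\max\Big\{\sum_{i\in\mc S}\log\frac{n\,c_iw_i}{\sum_{j\in\mc S}c_jw_j}\ :\ w_i\ge0,\ \sum_{i\in\mc S}w_i=1,\ \sum_{i\in\mc S}w_i\psi_\theta(V_i)=0\Big\}.
\]
Let $dG_\infty=c\,dF/\mu$ be the size-biased distribution, where $\mu=E[c_1]$.

\begin{corollary}\label{cor:wilks}
Fix $F$, and let $n\to\infty$ with $\limsup n/N<\rho(F)$. Then
\[
\|P_{p^\star,F}-G_\infty^n\|=O(\sqrt n/N).
\]
If moreover $E[c_1^{-1}\psi_{\theta_0}(V_1)\psi_{\theta_0}(V_1)^T]$ is finite and positive definite, then under $p^\star$ the statistic $-2L_{CE}(\theta_0)$ converges in distribution to $\chi^2_r$.
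\end{corollary}

By the first statement, every weak limit theorem for i.i.d.\ size-biased data holds under $p^\star$ without change. Inference on $\theta_0$ needs neither joint inclusion probabilities nor a correction for the sampling fraction.

\section{Illustration}
Since $x_+\le e^{x-1}$, we have $\eps_n\le\exp(n-1-0.63N\rho)$. Take $N=4600$ and $n=40$, as in the election example of \citet{ch}. For every superpopulation whose sizes are at most fifty times their mean, $\Delta(p^\star,F)<2\times10^{-8}$.

For larger sampling fractions, let the sizes be uniform on $(0,1)$, so that $\rho(F)=1/2$. With $N=1000$ and $n=300$, we get $\Delta(p^\star,F)<4\times10^{-7}$. At $f=3/4$, on the other hand, $t=\kappa=1/2$ in Theorem \ref{thm:crit}, and the error of every design eventually exceeds $0.09$.

\appendix
\section{Proofs}
We write $(N)_m=N(N-1)\cdots(N-m+1)$.

\medskip
\noindent{\bf Proof of Lemma \ref{lem:fixed}}
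\begin{proof}
1. Record a run of $k$ completed draws by listing, for each draw, the sequence of tickets picked and the units written on them. Suppose $L$ units are written in all. The probability of the record is $1/(N)_L$ times one factor for each trial. That factor is $N^{-1}(1-c_i/b)$ if the trial rejects unit $i$, and $N^{-1}c_i/b$ if it accepts it. Permuting the $k$ draws is therefore a probability-preserving bijection of records, which proves symmetry.

The first draw cannot halt, since it has only $N$ tickets. They may all be written in advance by a uniform permutation. Each trial then accepts unit $i$ with probability $c_i/(Nb)$, independently of earlier trials, so $\sigma_b(i)=c_i/T$. For later use we note that, given $c_{\mc P}$, the number of trials in the first draw is geometric with success probability $T/(Nb)$ and is independent of $J_1$.

2. For each draw of $\Lah(b)$, generate in advance an infinite sequence of pairs (ticket, $U$). Call a trial idle if $U>b_0$. An idle trial is a rejection, whichever unit is on the ticket. Deleting the idle trials leaves sequences with the right distribution to drive $\Lah(b_0)$. Condition on all these sequences.

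A run of $\Lah(b_0)$ that completes $k$ draws and writes $m$ tickets has probability $1/(N)_m$. It determines the trial at which each draw ends. Hence it determines the number $L\ge m$ of distinct tickets picked in these draws when idle trials are also counted. If $L\le N$, filling the $L-m$ extra tickets gives $(N-m)_{L-m}$ runs of $\Lah(b)$ with the same selections. Each has probability $1/(N)_L$, so together they have probability $1/(N)_m$. If $L>N$ there are no such runs. Every run of $\Lah(b)$ that completes $k$ draws arises exactly once in this way, and the inequality follows.
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:super}}
\begin{proof}
The units may be written in the order of a uniform permutation chosen in advance. Their vectors in this order are i.i.d.\ from $F$. Extend them to an infinite i.i.d.\ sequence and run infinitely many draws on it, each with $N$ tickets. Each draw ends at a finite stopping time, and the next uses only fresh terms and fresh randomisation. So the draws are i.i.d. The first uses at most $N$ terms, and by Lemma \ref{lem:fixed} it selects a vector with distribution $G_0$. Let $W_k$ be the vector selected by draw $k$. The actual scheme agrees with this one until it completes $n$ draws or asks for term $N+1$.

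Let $B$ count those of the first $N$ terms that are accepted in the trial in which they are written. These events are independent with probability $\mu/b$. Each completes a different draw before term $N+1$ is needed, so $K_b\ge\min(n,B)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}}
\begin{proof}
\emph{Upper bound.} Let $F\in\mc F_\rho$ and $b=E[c_1]/\rho$, so that $c_1\le b$ almost surely. Summing Lemma \ref{lem:fixed}(2) over the selections gives $Pr[K\ge k]\ge Pr[K_b\ge k]$ for all $k$. With Lemma \ref{lem:super},
\[
E[n-K]\le E[n-K_b]\le\eps_n.
\]
By \eqref{eq:added}, the completion step adds a unit with probability at most $\eps_n$. If $K=n$ and nothing is added, then $\mc S=S_0$. Write $V_J=(V_{J_1},\ldots,V_{J_n})$ for the output of the scheme under consideration. For any measurable $A$, Lemmas \ref{lem:fixed}(1), \ref{lem:fixed}(2) and \ref{lem:super} give in turn
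\[
P_{p^\star,F}(A)\ \ge\ Pr[K=n,V_J\in A]-\eps_n\ \ge\ Pr[K_b=n,V_J\in A]-\eps_n\ \ge\ G_0^n(A)-2\eps_n.
\]
Since $s_i\le\pi_i$ and $s_i\le nc_i/T$, both $G$ and $G_0$ dominate the measure $A\mapsto n^{-1}E[\sum_is_i1\{V_i\in A\}]$. Its mass is $E[K]/n\ge1-\eps_n/n$. Thus $\|G^n-G_0^n\|\le n\|G-G_0\|\le\eps_n$, and $\Delta(p^\star,F)\le3\eps_n$.

\emph{Lower bound.} Let the size be $1$ with probability $\rho$ and $x_0\in(0,1/N)$ otherwise. This distribution is in $\mc F_\rho$. Let $B\sim\Bin(N,\rho)$ be the number of units of size $1$ in the population, and $Z$ the number of units of size $x_0$ in the sample.

If $B<n$, then $T<n$ and so $\lambda>1$. Every unit of size $1$ is sampled, and $Z=n-B$. If $B\ge n$, then $\lambda\le1$ and $E[Z\mid c_{\mc P}]\le Nx_0$. Hence, as $x_0\to0$, uniformly over designs,
\[
m:=E[Z]\to\eps_n,\qquad Pr[Z=1]\to Pr[B=n-1].
\]
Under $G^n$ the same count is $\Bin(n,m/n)$. It equals one with probability $m(1-m/n)^{n-1}\ge m-m^2$. Therefore
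\[
\sup_{F\in\mc F_\rho}\inf_p\Delta(p,F)\ \ge\ \eps_n-Pr[B=n-1]-\eps_n^2\ =\ \sum_{j\ge2}j\,Pr[B=n-j]-\eps_n^2\ \ge\ \eps_{n-1}-\eps_n^2.
\]

\emph{Order.} Put $\omega=f(1-\rho)/\{\rho(1-f)\}\in(0,1)$. The ratio $Pr[B=k-1]/Pr[B=k]$ increases with $k$, and at $k=n$ it tends to $\omega$. By dominated convergence,
\[
\frac{\eps_n}{Pr[B=n]}\to\frac{\omega}{(1-\omega)^2},\qquad\frac{\eps_{n-1}}{Pr[B=n]}\to\frac{\omega^2}{(1-\omega)^2}.
\]
By Stirling's formula $Pr[B=n]$ has the stated order. In particular $\eps_n^2=o(\eps_{n-1})$.
\end{proof}

\noindent{\bf Proof of Corollary \ref{cor:trunc}}
\begin{proof}
Apply Theorem \ref{thm:main} with the sizes $\min(c_i,b)$. These agree with $c_{\mc P}$ except with probability at most $N\,Pr[c_1>b]$. So the two joint sample distributions differ by at most this amount, as do their marginals. The products of the marginals differ by at most $n$ times as much.
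\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:crit}}
\begin{proof}
The function $h(u)=E[\min(1,c_1/u)]$ falls continuously from $1$ to $0$, strictly wherever it is below $1$. So $t$ is well defined. If $\kappa=0$, then $f=E[c_1]/t\le\rho(F)$, which is excluded. Also $f=\kappa+E[(c_1/t)1\{c_1\le t\}]$ and $f<1$, so $\kappa<f$.

Fix $u>t$ with $\kappa_u=Pr[c_1>u]>0$. Since $h(u)<f$, Hoeffding's inequality shows that $\sum_i\min(1,c_i/u)<n$ except with exponentially small probability. On this event $\lambda>1/u$, so every PPS design samples all units with $c_i>u$.

Let $Z$ be the number of sampled units with $c_i>u$. Uniformly over designs, $E[Z]=N\kappa_u+o(1)$ and $(Z-N\kappa_u)/\sqrt{N\kappa_u}$ converges to $\mc N(0,1-\kappa_u)$. Under $G^n$ the count is $\Bin(n,E[Z]/n)$, and the same statistic converges to $\mc N(0,1-\kappa_u/f)$. The total variation distance between two centred normal distributions is attained on an interval. This gives the bound with $\kappa_u$ in place of $\kappa$. Now let $u\downarrow t$.
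\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:exact}}
\begin{proof}
We first make the sample exactly independent, at the cost of a very small error in the inclusion probabilities. We then remove that error without changing the distribution of the sample.

Scale the sizes so that $b=1$. Under both $P_{p,F}$ and $G^n$, given the sampled sizes, the sampled vectors are independent with their population conditional distributions. So we may take $V_i=c_i$. Outside $[a,1]^N$ we use any PPS design. On $[a,1]^N$ we have $\pi_i=nc_i/T$, so $G=G_0$. Its density with respect to $F$ is
\begin{equation}\label{eq:g}
g(x)=E\Big[\frac{Nx}{x+c_2+\cdots+c_N}\Big]\ \ge\ \frac{x/\mu}{1+1/(N\mu)},
\end{equation}
by Jensen's inequality. Also $g\le1/a$.

Put $f'=(f+a)/2$, $N_2=\lfloor(1-f/f')N\rfloor$ and $N_1=N-N_2$. Call a quantity \emph{negligible} if its absolute value is at most $Ce^{-\gamma N}$, for all $n$, $F$ and $c_{\mc P}\in[a,1]^N$, with $C,\gamma>0$ depending only on $a$ and $f$. Throughout, $N$ is large in terms of $a$ and $f$.

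\smallskip
\emph{Step 1: a density uniformly close to one.} Let $(m,k)$ be either $(N_1-1,n-1)$ or $(N_2-1,1)$. In both cases $k\le f'm$. Given a set of $m+1$ units, put one aside at random as a spare. Run $\Lah(1)$ for $k$ draws on the other $m$, still with $N$ tickets per draw. Each trial uses at most one new unit and accepts with probability at least $a$. So, whatever the sizes, the scheme halts with probability at most
\[
\eta=Pr[\Bin(m,a)<k],
\]
which is negligible.

Consider the infinite version of the scheme from the proof of Lemma \ref{lem:super}. The pairs (selected size, number of trials) are i.i.d.\ across draws. By the last remark in the proof of Lemma \ref{lem:fixed}(1), given the selected size, the number of trials is stochastically at most geometric with success probability $a$. So, given all $k$ selected sizes, more than $m$ trials are needed with probability at most $\eta$. The runs that do not halt therefore contribute a measure whose density with respect to $G^k$ lies in $[1-\eta,1]$.

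If the scheme halts, start again on the $m$ units with fresh randomisation and the following fallback. Scan them in random order, accepting unit $i$ with probability $c_i$, until $k$ are accepted or $m-k$ are rejected. In the second case also take the $j\ge1$ unscanned units. For i.i.d.\ sizes, the second case occurs with a given $j$ with probability
\[
q_j(\mu)=\binom{m-j-1}{k-j}\mu^{k-j}(1-\mu)^{m-k}.
\]
Given the pattern of acceptances, the accepted sizes are independent with distribution $G_\infty$. The unscanned ones are independent of them and of each other, with distribution $F\le(\mu/a)G_\infty$. The function $y^k(1-y)^{m-k}$ decreases for $y\ge k/m$, and $k/m\le a\le\mu$. Hence $q_j(\mu)(\mu/a)^j\le q_j(a)$. Using \eqref{eq:g} and $k\le aN$, the output distribution of the fallback on i.i.d.\ sizes is at most
\[
\Big(1+\sum_{j\ge1}q_j(a)\Big)G_\infty^k\ \le\ 2\Big(1+\frac1{aN}\Big)^kG^k\ \le\ 6\,G^k.
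\]
Given the sizes, the fallback is used with probability at most $\eta$, so it contributes at most $6\eta\,G^k$. Altogether the selected sizes $x=(x_1,\ldots,x_k)$ have density $1+\phi(x)$ with respect to $G^k$, where $\int\phi\,dG^k=0$. We fix a version with $|\phi|\le6\eta$ everywhere.

\smallskip
\emph{Step 2: exact independence.} Write $\phi=\sum_{l=1}^k\phi_l$ as a sum of martingale differences under $G^k$, revealing one coordinate at a time. Then $|\phi_l|\le12\eta$ and $\int\phi_l(x)\,G(dx_l)=0$. The size $z$ of the spare has distribution $F$ and is independent of $x$. Let $x^{l,z}$ be $x$ with its $l$th coordinate replaced by $z$. For $l=1,\ldots,k$, replace the $l$th selected unit by the spare with probability
\[
\frac{g(z)\,\{\phi_l(x)-\phi_l(x^{l,z})\}_+}{1+\phi(x)},
\]
these $k$ events being mutually exclusive. Their total probability is negligible. Subtracting the mass that leaves $x$ and adding the mass that arrives, the new density with respect to $G^k$ is
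\[
1+\phi(x)-\sum_l\int\{\phi_l(x)-\phi_l(x^{l,z})\}\,G(dz)=1+\phi(x)-\sum_l\phi_l(x)=1.
\]

\smallskip
\emph{Step 3: the remaining error.} Choose a uniformly random set $R$ of $N_2$ units and let $H=\mc P\setminus R$. Use Steps 1 and 2 to select $n-1$ units from $H$ and, separately, one unit from $R$. The sample has distribution exactly $G^n$. Let $u_i^R$ be the probability, given $R$ and the sizes, that $i\in R$ is selected. The first trial in $R$ accepts $i$ with probability $c_i/N_2$, and a replacement has negligible probability. So $u_i^R\ge a/(2N_2)$.

Let $\pi_i^0(c_{\mc P})$ be the inclusion probabilities of this design, and put $d_i=nc_i/T-\pi_i^0$. Each of the two schemes runs on a uniformly random $m$-subset of $\mc P$. Each can thus be coupled with $\Lah(1)$ on $\mc P$ until it asks for unit $m+1$. By Lemma \ref{lem:fixed}(1), it selects $i$ with probability $kc_i/T$ up to a negligible error. Hence $d_i$ is negligible.

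Clearly $\sum_id_i=0$. The design treats labels symmetrically and has marginal $G$, so $E[\pi_i^0\mid c_i]=(n/N)g(c_i)$. That is, $E[d_i\mid c_i]=0$. By symmetry the functions $E[d_j\mid c_i]$, $j\ne i$, are all equal, and they sum to zero. Thus
\begin{equation}\label{eq:deg}
E[d_j\mid c_i]=0\quad\text{almost surely, for all }i,j.
\end{equation}

\smallskip
\emph{Step 4: exact inclusion probabilities.} For $i\ne j$ expand
\[
\frac{d_i-d_j}{N}=\xi_{ij}+\sum_{l\ne i,j}\xi_{ijl}.
\]
Here $\xi_{ij}$ is the conditional expectation of the left side given $(c_i,c_j)$. The $\xi_{ijl}$ are the martingale differences obtained by revealing the other sizes $c_l$ in increasing order of $l$. We define them all by integrating out coordinates against $F$, so that the identity holds at every point of $[a,1]^N$. All the terms are negligible and antisymmetric in $(i,j)$. Moreover $\int\xi_{ijl}\,F(dc_l)=0$, and $E[\xi_{ij}\mid c_i]=0$ by \eqref{eq:deg}.

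Let $\alpha_s=(N_2)_s/(N)_s$ be the probability that $R$ contains $s$ given units. For $i\in R$ put
\[
\delta_i^R=\sum_{j\in R\setminus\{i\}}\Big(\frac{\xi_{ij}}{\alpha_2}+\sum_{l\in R\setminus\{i,j\}}\frac{\xi_{ijl}}{\alpha_3}\Big).
\]
This is negligible, and $\sum_{i\in R}\delta_i^R=0$ by antisymmetry. So the numbers $u_i^R+\delta_i^R$ form a probability distribution on $R$. Our final design selects from $H$ as before. Independently, given $R$ and the sizes, it selects the last unit from this distribution.

Averaging over $R$, the inclusion probability of unit $i$ changes by
\[
\sum_{j\ne i}\Big(\xi_{ij}+\sum_{l\ne i,j}\xi_{ijl}\Big)=\sum_{j\ne i}\frac{d_i-d_j}{N}=d_i.
\]
It is now $nc_i/T$ for every $c_{\mc P}\in[a,1]^N$.

Finally fix $R$. The indices $j$ and $l$ in $\delta_i^R$ lie outside $H\cup\{i\}$, so $E[\delta_i^R\mid c_H,c_i]=0$. Hence, given $c_H$ and the selection from $H$, the size of the last unit still has distribution $G$. The sample still has distribution $G^n$.
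\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:imp}}
\begin{proof}
We use a degree argument of a kind familiar from Bernoulli factories \citep{keane}; see \citet{jiang} for a related impossibility result. Take $b=1$, and let the size be $1$ with probability $z$ and $a$ otherwise. The probability $Q(z)$ that the first two listed units both have size $1$ is a polynomial in $z$ of degree at most $N$. Under $G^n$ this probability is $q(z)^2$, where, with $B\sim\Bin(N,z)$ and $M=aN/(1-a)$,
\[
q(z)=\frac1{1-a}\,E\Big[1-\frac{M}{M+B}\Big]=\frac1{1-a}\Big\{1-\int_0^1M(1-w)^{M-1}(1-zw)^N\,dw\Big\}.
\]
The coefficient of $z^N$ in $q$ has absolute value
\[
\ell=\frac1{1-a}\cdot\frac{N!}{(M+1)\cdots(M+N)}\ \ge\ \Big(\frac{1-a}{e}\Big)^N,
\]
because $M+N=N/(1-a)$. So $q^2-Q$ has degree $2N$ and leading coefficient $\ell^2$. By Chebyshev's theorem, a monic polynomial of degree $d\ge1$ has maximum modulus at least $2\cdot4^{-d}$ on $[0,1]$. Hence $|q(z)^2-Q(z)|\ge\ell^24^{-2N}$ for some $z\in[0,1]$.
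\end{proof}

\noindent{\bf Proof of Corollary \ref{cor:wilks}}
\begin{proof}
Scale the sizes to lie in $(0,1]$. By the proof of Theorem \ref{thm:main}, $\|P_{p^\star,F}-G_0^n\|$ is exponentially small in $N$. The density of $G_0$ with respect to $F$ is $g(c)$, and \eqref{eq:g} holds here too.

For an upper bound on $g$, put $T'=c_2+\cdots+c_N$ and $Y=T'/E[T']-1$. The quadratic $1-y+2y^2$ is positive everywhere and is at least $1/(1+y)$ for $y\ge-1/2$. Hence, for constants $C,\gamma>0$ depending on $F$,
\[
g(x)\le\frac{Nx}{(N-1)\mu}\big(1+2E[Y^2]\big)+N\,Pr[Y<-1/2]\le\frac x\mu\Big(1+\frac CN\Big)+Ce^{-\gamma N}.
\]
So the squared Hellinger distance between $G_0$ and $G_\infty$ is $O(N^{-2})$. It is subadditive over products, which gives $\|G_0^n-G_\infty^n\|=O(\sqrt n/N)$.

We may now take the sample to be i.i.d.\ from $G_\infty$. Substituting $u_i=c_iw_i/\sum_jc_jw_j$ turns $L_{CE}(\theta_0)$ into the ordinary log empirical likelihood ratio for the hypothesis that $\psi_{\theta_0}(V_i)/c_i$ has mean zero. Under $G_\infty$ these vectors have mean zero and covariance $E[c_1^{-1}\psi_{\theta_0}(V_1)\psi_{\theta_0}(V_1)^T]/\mu$. For i.i.d.\ vectors with finite covariance of rank $r$, minus twice this log ratio at the true mean converges to $\chi_r^2$ \citep[Theorem 1]{owen}.
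\end{proof}

\end{document}
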